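# KRYLOV–SCHUR RUNS WITH SMALL ERRORS THAT NO NEARBY MATRIX EXPLAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stewart showed that each decomposition computed by the Krylov–Schur algorithm is exact for a nearby matrix. We show that this result cannot be extended from one decomposition to a whole run. Let the algorithm keep the $k$ smallest of $m\ge k+2$ Ritz values, and let it commit one random error of size $\epsilon$ per cycle. We construct a real symmetric matrix for which, from suitable starting vectors and with probability tending to one as $\epsilon\to0$, two things happen. First, convergence takes any prescribed multiple of the time needed by the exact algorithm on all data within a distance $\exp(-C\sqrt{\log(1/\epsilon)})$. Second, the Rayleigh quotients of the first $O(\log(1/\epsilon))$ cycles form a sequence that is bounded away from that of every exact run on every Hermitian matrix of any order. Thus Greenbaum's model of the perturbed Lanczos recurrence does not survive restarting.

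**Key words.** large eigenproblem, Krylov decomposition, restarting, backward error, Lanczos algorithm

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction and background

This paper asks whether the errors made in a run of the Krylov–Schur algorithm can all be charged to a single matrix. To make the question precise we first review the algorithm and what is known about its stability.

An orthonormal Krylov decomposition of order $k$ is a relation
$$AU=US+ub^{\mathrm H}\tag{1.1}$$
in which $(U\ u)$ has $k+1$ orthonormal columns. Fix $m>k$ and set $\ell=m-k$. A *cycle* of Stewart's algorithm [12] begins with $\ell$ Arnoldi steps, which give
$$A(U\ W)=(U\ W\ u_+)\hat H,\qquad \hat H=\begin{pmatrix}S&F\\ \mathbf e_1b^{\mathrm H}&\hat J\end{pmatrix}.\tag{1.2}$$
Here $u$ is the first column of $W$, and $\hat J$ is an $(\ell+1)\times\ell$ Hessenberg matrix with positive subdiagonal. The eigenvalues of the leading $m\times m$ part of $\hat H$ are the Ritz values. The cycle ends by keeping the Schur vectors of the $k$ Ritz values with smallest real parts, which restores the form (1.1). The discarded values are the shifts of Sorensen's method [11]. For Hermitian $A$ this is the thick-restart Lanczos method [14].

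A *run* from $v$ starts with the decomposition in which $U$ spans $v,\dots,A^{k-1}v$. We number its cycles $t=0,1,\dots$ and call $\hat H_0,\hat H_1,\dots$ its *record*. The run has *converged* when $\|b_t\|\le\epsilon$, and nothing is deflated before then. The choice of basis for the retained subspace affects neither $u_t$ nor $\|b_t\|$.

By [12, Theorem 4.1], each computed decomposition is exact for some $A+E$ with $E$ small; see also [13]. This $E$ changes from cycle to cycle. To transfer statements about convergence from exact arithmetic, one would like a matrix that serves for the whole run. For the unrestarted Lanczos recurrence, Greenbaum [7] provides one even when orthogonality is lost. The computed tridiagonal matrix is exact for a larger symmetric matrix whose eigenvalues cluster about those of $A$. For later results of this type see [8, 9, 16].

We will show that there is no such result for the Krylov–Schur algorithm, even under the following mild errors.

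**Definition 1.1.** *Let $A$ be real symmetric. In a* noisy run *the thick-restart Lanczos method, with full reorthogonalization, is performed exactly, with one exception. In the last step of each expansion the orthogonalized vector $r$ is replaced, before normalization, by $r+f$, where*
$$f=\epsilon(I-VV^{\mathrm T})g,\qquad V=(U\ W).$$
*The vectors $g$ are independent and uniform in the unit ball.*

Every cycle of a noisy run is backward stable. Suppose that (1.1) is exact for a symmetric $A+E_t$ and that the compression of $E_t$ to $\mathcal R(U_t)^\perp$ is zero, as is true with $E_0=0$. Then $A$ and $A+E_t$ generate the same Lanczos vectors. If $x$ is the last column of $V$, the noisy cycle is an exact cycle for $A+E_t+fx^{\mathrm T}+xf^{\mathrm T}$. Removing from this perturbation its compression to $\mathcal R(U_{t+1})^\perp$ gives $E_{t+1}$. Hence
$$\|E_t\|_{\mathrm F}\le\sqrt2\,t\epsilon .\tag{1.3}$$

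For all $k\ge1$ and $\ell\ge2$ we construct a matrix and starting vectors for which these backward errors cannot be merged when $\epsilon$ is small. Theorem 5.2 shows that a perturbation of the data larger than any fixed power of $\epsilon$ cannot account for the number of cycles. Theorem 6.1 shows that no Hermitian matrix, near or far, can account for the record.

In the example, the early shifts fall repeatedly on certain eigenvalues and drive the corresponding components far below $\epsilon$. The shifts then move, and the same components are amplified. Perturbing $A$ does not prevent the damping, since it only moves the eigenvectors that are damped. An error made after the damping, however, is amplified in full.

The ingredients have a history. The ordering of polynomial factors has long been known to affect the growth of errors in Richardson's method [15], although there the user chooses the factors. A direction that turns from stable to unstable is a known obstruction to shadowing in dynamical systems [3]. The map of section 2 goes back to Akaike [1] and Forsythe [6]; see [2, 5] for recent work. Our phenomenon differs from the forward instability of the QR step [10], which the Krylov–Schur method avoids, and from Embree's examples [4], in which exact shifts destroy a wanted eigenvector of a non-Hermitian matrix.

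Section 2 treats the map that governs $u_t$ when $b_t$ is small, and section 3 constructs a special orbit of that map. Section 4 analyzes exact runs near this orbit. The two theorems are proved in sections 5 and 6. Throughout, $\|\cdot\|$ is the 2-norm and $L=\log(1/\epsilon)$.

## 2. The residual map

Let $D$ be diagonal, with distinct eigenvalues forming a set $Z\subset[0,\ell]$. We index the components of a unit vector $w$ by $Z$ and let $\nu_w$ be the measure with masses $|w(\xi)|^2$. Let $p_w$ minimize $\|p(D)w\|$ over monic polynomials of degree $\ell$, and let $\rho(w)$ be the minimum. If $\rho(w)>0$, then $p_w$ is the $\ell$th orthogonal polynomial of $\nu_w$, its zeros lie in $(0,\ell)$, and we set
$$\Phi(w)=p_w(D)w/\rho(w).$$
This is the vector produced by $\ell$ Lanczos steps. We write $\hat J(w)$ for the $(\ell+1)\times\ell$ tridiagonal matrix of those steps. The product of its subdiagonal elements is $\rho(w)$. All these quantities are Lipschitz functions of $w$ wherever $\rho$ is bounded away from zero. We use the same notation for the induced map on measures.

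The following facts belong to the classical theory of $\Phi$, and we claim no novelty for them.

**Lemma 2.1.** *Let $\rho(w)>0$, $w'=\Phi(w)$, and $w''=\Phi(w')$. Mark the associated $p$, $\rho$, $\nu$ with the same primes.*

1. *$\rho'\ge\rho$ and $\|w''-w\|^2\le2\log(\rho'/\rho)$.*
2. *$\max_Z|p''-p|\le C\|w''-w\|^2$, where $C$ depends only on $\ell$, $Z$, and a positive lower bound on $\rho$.*
3. *If $w$ has only $\ell+1$ nonzero components, then $w''=w$.*
4. *For $s>0$, $|p(-s)|\le|p(0)|\exp(s\ell^{2\ell}/\rho^2)$.*
5. *For $s>0$, the function $I_s(w)=w^{\mathrm H}(D+sI)^{-1}w$ satisfies $I_s(w')\le(p(-s)/\rho)^2I_s(w)$.*

*Proof.* Since $p'-p$ has degree less than $\ell$,
$$w^{\mathrm H}p'(D)w'=w^{\mathrm H}p(D)w'=\rho .$$
Hence $w^{\mathrm H}w''=\rho/\rho'$ and $\|w''-w\|^2=2(1-\rho/\rho')$, which gives part 1.

For part 2 let $\Pi=pp'/(\rho\rho')$ and $q=p-p''$. Since $\deg q<\ell$, both $\int qp\,d\nu$ and $\int qp\Pi\,d\nu=(\rho/\rho')\int qp'\,d\nu'$ vanish. Therefore
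$$\int q^2d\nu''=\int qp\,\Pi^2d\nu=\int qp\,(\Pi-1)^2d\nu\le\max_Z|qp|\;\|w''-w\|^2 .$$
By compactness, the left side is at least a positive constant times $\max_Z|q|^2$.

In part 3, both $w$ and $w''$ lie in one invariant subspace of dimension $\ell+1$ and are orthogonal to the independent vectors $w',\dots,D^{\ell-1}w'$. Their inner product is positive, so they are equal.

For part 4 let $\kappa$ be a zero of $p$, and put $q=p/(x-\kappa)$. Because $xq$ is monic,
$$\kappa\,\ell^{2\ell-2}\ge\kappa\int q^2d\nu=\int xq^2d\nu\ge\ell^{-1}\int(xq)^2d\nu\ge\rho^2/\ell .$$
Now multiply the inequalities $1+s/\kappa\le e^{s/\kappa}$.

Finally, orthogonality gives $\int p^2(x+s)^{-1}d\nu=p(-s)\int p\,(x+s)^{-1}d\nu$. Part 5 follows from the Cauchy–Schwarz inequality. □

## 3. An orbit that changes its shifts

By part 3 of Lemma 2.1, $\Phi$ has many orbits of period two. We now join two of them by an orbit along which $\rho$ stays small, and we place eigenvalues at shifts of the first. Let $c=3/2$.

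**Lemma 3.1.** *Let $\ell\ge2$. There is a $\tau>0$, depending only on $\ell$, with the following property. For every sufficiently small $\beta>0$ there are a set*
$$Z=\{0,1,\dots,\ell\}\cup\{c\}\cup\{y_1,\dots,y_{\ell-1}\},\qquad y_j\in(j,j+1),$$
*of $2\ell+1$ points and real unit vectors $\omega_t$ $(t\in\mathbb Z)$ with $\omega_{t+1}=\Phi(\omega_t)$, for which the following hold with $P_t=p_{\omega_t}$.*

1. *Every monic polynomial of degree $2\ell$ has modulus at least $\tau$ somewhere on $Z$.*
2. *For all $t$ we have $\omega_t(y_j)=0$, $\rho(\omega_t)\ge\rho_*$, and $|\omega_t(0)|\ge\rho_*$, where $\rho_*>0$ depends on $\beta$.*
3. *$P_t(y_j)=O(2^t)$ as $t\to-\infty$ through even values.*
4. *For $t\ge1$ we have $\omega_t(c)=0$ and $\omega_{t+2}=\omega_t$. The polynomial $\Pi=P_1P_2/(\rho(\omega_1)\rho(\omega_2))$ has a zero in $(0,4\beta]$ and satisfies*
$$\Pi(0)=1,\qquad\Pi(c)=0,\qquad|\Pi(y_j)|\ge3 .$$

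*Proof.* We construct the measures $\nu_t$ of the $\omega_t$, working backward in time. In this proof the implied constants do not depend on $\beta$. Put
$$\chi(x)=\prod_{j=0}^\ell(x-j),\qquad X(x)=(x-c)\chi(x),\qquad G_\nu(x)=\int\frac{d\nu(\xi)}{x-\xi}.$$

*Inverting the map.* Let $\nu_{t+1}$ have positive masses at the $\ell+2$ zeros of $X$, and let $z_t$ be a zero of $G_{\nu_{t+1}}$. Then
$$P_t=XG_{\nu_{t+1}}/(x-z_t)$$
is a monic polynomial of degree $\ell$. Let $\nu_t=r_t^2\nu_{t+1}/P_t^2$, with $r_t>0$ chosen to make the total mass one. The signed measure $P_t\nu_t$ has masses $r_t^2(\xi-z_t)/X'(\xi)$, so it annihilates polynomials of degree less than $\ell$. Hence $P_t$ is the orthogonal polynomial of $\nu_t$, $\rho(\nu_t)=r_t$, and $\Phi(\nu_t)=\nu_{t+1}$. Moreover,
$$\nu_t(\xi)\,\nu_{t+1}(\xi)=r_t^2(\xi-z_t)^2/X'(\xi)^2 .\tag{3.1}$$
The same formulas, with $z_t=c$, apply to measures supported on $\{0,\dots,\ell\}$.

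*The final orbit.* Let $a_1=(\ell-1)/2$ and $a_j=j-c$ for $2\le j\le\ell$. Give $\nu_1$ masses proportional to
$$\beta,\quad a_1-\beta/3,\quad a_2,\ \dots,\ a_\ell$$
at $0,1,\dots,\ell$. Then $G_{\nu_1}(c)=0$. The zero $\kappa$ of $G_{\nu_1}$ in $(0,1)$ satisfies $\beta/\kappa\ge a_1-\beta/3\ge1/4$.

The forward orbit of $\nu_1$ has period two. Hence $\Pi(0)=1$, and $P_2=\chi G_{\nu_1}$, which vanishes at $c$ and $\kappa$. As $\beta\to0$ we have $P_1\to\prod_{j\ge1}(x-j)$. Using this product as a trial polynomial gives $r_1^2=r_2^2=O(\beta)$. By (3.1), $\nu_2$ tends to the point mass $\delta_0$.

*The transition.* Put $\nu_0=(\nu_2+\delta_c)/2$. Since $P_2(c)=0$, we have $P_0=P_2$ and $\Phi(\nu_0)=\nu_1$. Let $z_{-1}$ be the zero of $G_{\nu_0}$ in $(0,1)$, which tends to $3/4$. By Lemma 2.1 every predecessor has $r_t^2=O(\beta)$. It follows from (3.1) that $\nu_{-1}(c)=O(\beta)$ and that $\nu_{-1}$ tends to the measure $\mu$ with masses proportional to
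$$a_j\Bigl(1+\frac{3/4}{j-c}\Bigr)^2,\qquad j=1,\dots,\ell .$$

Let $G(x)=\sum_j a_j/(x-j)$, which vanishes at $c$. We claim that $G$ and $G_\mu$ have no common zero. Indeed, $G_\mu(c)$ is a nonzero multiple of
$$\sum_j\frac{a_j}{(j-c)^2}\Bigl(2+\frac{3/4}{j-c}\Bigr),$$
whose terms are all positive. At any other zero $y$ of $G$, partial fractions show that $G_\mu(y)$ is a nonzero multiple of $(y-c)^{-1}\sum_ja_j(j-c)^{-2}$.

*The past.* Write $\nu_t=(1-g_t)\nu_t^\circ+g_t\delta_c$, where $\nu_t^\circ$ is supported on $\{0,\dots,\ell\}$. Neither $G_\mu$ nor $G_{\delta_0}$ vanishes at $c$. Hence, if $\nu^\circ_{t+1}$ is near $\mu$ or $\delta_0$ and $g_{t+1}$ is small, $(x-c)G_{\nu_{t+1}}(x)$ changes sign at a point $z_t=c+O(g_{t+1})$. We use this zero for all $t\le-2$. Then (3.1) gives
$$g_t=O(\beta g_{t+1})\le\tfrac12g_{t+1},\qquad
\frac{\nu_t^\circ(j)}{\nu_{t+2}^\circ(j)}\ \propto\ \Bigl(\frac{j-z_t}{j-z_{t+1}}\Bigr)^2 .$$
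For $t=-2$ the last factor is bounded above and below, so $\nu^\circ_{-2}\to\delta_0$ as $\beta\to0$. For $t\le-3$ it is $1+O(\beta2^t)$.

By induction the $\nu_t^\circ$ stay near $\mu$ for odd $t$ and near $\delta_0$ for even $t$, so the construction continues indefinitely. Along each parity, $\nu_t$ converges at the rate $O(2^t)$ to a measure with positive masses at $0,\dots,\ell$. This gives the lower bounds in part 2.

Let $\nu$ be the odd limit, and let $y_j$ be the zero of $G_\nu$ in $(j,j+1)$. For even $t$ we have $P_t=\chi G_\nu+O(2^t)$, which is part 3.

As $\beta\to0$, the $y_j$ tend to the zeros of $G_\mu$. The points of $Z$ therefore remain separated, and part 1 follows because the divided difference on $Z$ of a monic polynomial of degree $2\ell$ is one. The zeros of $P_1P_2$ tend to $0,\dots,\ell$ and the zeros of $G$. Hence $|\Pi(y_j)|$ is at least a constant times $1/\beta$, which completes part 4.

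Finally, take any real $\omega_0$ with measure $\nu_0$. The relations $r_t\omega_{t+1}=P_t(D)\omega_t$ determine the signs in the other vectors. □

## 4. Exact runs

With $Z$ as in Lemma 3.1 and $0<\gamma\le\beta$, our matrix is
$$A=\operatorname{diag}(\Lambda,D),\qquad\Lambda=\operatorname{diag}(-k\gamma,\dots,-2\gamma,-\gamma).\tag{4.1}$$
Its order is $2m-k+1$. From here on, implied constants may depend on $A$ but not on $\epsilon$, the cycle, or the parameter $T$ introduced below.

Let $U_*$ consist of the first $k$ columns of the identity, and put $\hat H(w)=\operatorname{diag}(\Lambda,\hat J(w))$. In a decomposition, $w$ will denote the last $2\ell+1$ components of $u$, normalized. When $U$ is near $U_*$, a cycle essentially applies $\Phi$ to $w$.

**Lemma 4.1.** *Let $MU=US+ub^{\mathrm H}$ be an orthonormal Krylov decomposition with $\|M-A\|\le\delta$, $\|U-U_*\|\le\delta$, and $\rho(w)\ge\rho_*/2$. If $\delta$ is small, an exact cycle for $M$ gives*
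$$\hat H=\hat H(w)+O(\delta),\qquad w_+=\Phi(w)+O(\delta).$$
*In a suitable basis for the retained subspace,*
$$U_+=U+O(\|b\|),\qquad b_+=\rho(w)\,p_w(\Lambda)^{-1}b+O(\delta\|b\|).\tag{4.2}$$

*Proof.* By orthogonality, the first $k$ components of $u$ are $O(\delta)$. The first two assertions are exact when $\delta=0$, and the expansion is smooth because the subdiagonal of $\hat J(w)$ is bounded away from zero.

Let $J$ be the square part of $\hat J$. The spectra of $\Lambda$ and $J(w)$ are separated by at least $\gamma$. By the contraction mapping theorem, the equation
$$Y(S+FY)-JY=\mathbf e_1b^{\mathrm H}$$
has a solution $Y=O(\|b\|)$. Its $i$th column is $\bar b_i(\lambda_iI-J(w))^{-1}\mathbf e_1+O(\delta\|b\|)$. The retained subspace has the basis $U_+=(U+WY)(I+Y^{\mathrm H}Y)^{-1/2}$. The last component of $(\lambda I-J(w))^{-1}\mathbf e_1$, multiplied by the last subdiagonal element of $\hat J(w)$, is $\rho(w)/p_w(\lambda)$. This gives (4.2). □

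We must also follow components that are much smaller than $\delta$.

**Lemma 4.2.** *Let (1.2) hold for a matrix $M$ of any order, with $\|\hat H-\hat H(w)\|\le\delta$ for some $w$ with $\rho(w)\ge\rho_*/2$. Let $z^{\mathrm H}M=\xi z^{\mathrm H}+e^{\mathrm H}$, where $\xi$ is within $\gamma/2$ of $[0,\ell]$. If $\delta$ is small, then*
$$z^{\mathrm H}u_+=\theta\,z^{\mathrm H}u+O(\|e^{\mathrm H}W\|+\delta\|e^{\mathrm H}U\|),$$
*where the multiplier $\theta=p_w(\xi)/\rho(w)+O(\delta)$ depends only on $\hat H$ and $\xi$.*

*Proof.* Multiply (1.2) by $z^{\mathrm H}$. The first $k$ columns give
$$z^{\mathrm H}U=\bigl((z^{\mathrm H}u)b^{\mathrm H}-e^{\mathrm H}U\bigr)(\xi I-S)^{-1}.$$
The others give
$$z^{\mathrm H}(W\ u_+)\hat J-\xi z^{\mathrm H}W=e^{\mathrm H}W-z^{\mathrm H}UF,$$
where $F=O(\delta)$. This is a perturbation of the recurrence for the orthonormal polynomials of $\nu_w$ at $\xi$. Solving it forward from $z^{\mathrm H}u$ gives the result. □

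We now choose the starting vector. Let $\Gamma\ge2$ exceed both the Lipschitz constant of $\Phi$ and $2\|\rho(w)p_w(\Lambda)^{-1}\|$ on the set $\rho(w)\ge\rho_*/2$. For a constant $C_0$ to be fixed shortly, let $T$ be an even integer with
$$C_0\sqrt L\le T\le L/(12\log\Gamma),\qquad\text{and put }h=\Gamma^{-4T}.\tag{4.3}$$
Then $h\ge\epsilon^{1/3}$, and $hL^j\to0$ for every fixed $j$ as $\epsilon\to0$. With $q$ the characteristic polynomial of $\Lambda$, let $v$ be the unit vector along
$$\begin{pmatrix}(1,\dots,1)^{\mathrm T}\\ h\,q(D)^{-1}\omega_{-T}\end{pmatrix}.\tag{4.4}$$

Suppose that $\tilde A$ and $\tilde v$ are within $h^2$ of $A$ and $v$. The matrix $(\tilde v\ \cdots\ \tilde A^{k-1}\tilde v)$ is within $O(h)$ of $U_*$ times a fixed nonsingular matrix. Also $q(\tilde A)\tilde v=k^{-1/2}h\,(0;\omega_{-T})+O(h^2)$. Orthogonalizing this vector shows that the initial decomposition may be taken to satisfy
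$$U_0=U_*+O(h),\qquad w_0=\omega_{-T}+O(h),\qquad\|b_0\|\asymp h.\tag{4.5}$$

**Lemma 4.3.** *If $C_0$ is large and $\epsilon$ is small, then for all complex $\tilde A$ and $\tilde v$ within $h^2$ of $A$ and $v$, the exact run converges within $12\beta L/\gamma$ cycles.*

*Proof.* By Lemma 4.1 and induction, $\|b_t\|$ and $\|U_t-U_*\|$ are $O(\Gamma^th)$ for $t\le T+2$, and
$$w_t=\omega_{t-T}+O(\Gamma^{2T}h)=\omega_{t-T}+O(\sqrt h),\qquad t\le T+2.\tag{4.6}$$
We show by a second induction that for $T<t\le12\beta L/\gamma$,
$$\|U_t-U_*\|\le\sqrt h,\qquad\|w_t-\omega_{t-T}\|\le h^{1/4}.\tag{4.7}$$

The matrix $\tilde A$ has an eigenvalue $y_j+O(h^2)$ whose left eigenvector $z$ is within $O(h^2)$ of the corresponding coordinate vector. Apply Lemma 4.2 with $e=0$. All the multipliers are bounded. By (4.6) and part 3 of Lemma 3.1, those of the even cycles $t\le T/2$ are $O(2^{-T/2})$. Hence, as long as (4.7) has held,
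$$|z^{\mathrm H}u_t|\le C^t2^{-T^2/8},\qquad t>T.$$
Since $t=O(L)$ and $T^2\ge C_0^2L$, this is less than $h$ when $C_0$ is large. Thus $w_t(y_j)=O(h)$.

Because $\Pi(c)=0$, we also have $w_{t+2}(c)=O(h^{1/4})w_t(c)+O(\sqrt h)$, so that $w_t(c)=O(\sqrt h)$. Therefore $w_t$ is within $O(\sqrt h)$ of a vector with $\ell+1$ nonzero components, and Lemma 2.1 gives $w_{t+2}=w_t+O(\sqrt h)$. The total drift is $O(L\sqrt h)$, which maintains the second inequality in (4.7).

The zeros of $\Pi$ are positive, one of them is at most $4\beta$, and $\Pi(0)=1$. Hence $\Pi(\lambda_i)\ge1+\gamma/(4\beta)>e^{\gamma/(5\beta)}$, and by (4.2)
$$\|b_{t+2}\|\le e^{-\gamma/(5\beta)}\|b_t\|.$$
It follows that $\sum\|b_t\|=O(\Gamma^Th)$, which maintains the first inequality in (4.7). It also follows that $\|b_t\|\le\epsilon$ by cycle $T+3+10\beta L/\gamma\le12\beta L/\gamma$. □

## 5. The delay of convergence

We turn to the noisy run for $A$ from the vector (4.4). The following estimates hold for $t$ up to any fixed multiple of $L$. We write $p_t=p_{w_t}$ and $\rho_t=\rho(w_t)$.

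By interlacing, the trace of $S_t$ does not increase. Hence (1.3) and (4.5) give
$$\gamma\|(I-U_*U_*^{\mathrm T})U_t\|_{\mathrm F}^2\le\operatorname{tr}(U_t^{\mathrm T}AU_t)-\operatorname{tr}\Lambda=O(h^2+L\epsilon)=O(h^2).$$
Thus Lemma 4.1 applies to $A+E_t$ with $\delta=O(h)$, provided $\rho_t\ge\rho_*/2$. The noise then changes $u_{t+1}$ by $O(\epsilon)$ and scales $b_{t+1}$ by $1+O(\epsilon)$. Consequently
$$w_{t+1}=\Phi(w_t)+O(h),\qquad\hat H_t=\hat H(w_t)+O(h),\qquad\rho_{t+1}\ge\rho_t-O(h).\tag{5.1}$$
The last inequality maintains the condition $\rho_t\ge\rho_*/2$. The first shows that (4.6) holds for the noisy run as well.

Call an interval of cycles *unstable* if there is a $\xi\in Z$ such that
$$|p_t(\xi)p_{t+1}(\xi)|\ge\tfrac52\rho_t\rho_{t+1}$$
throughout it. The exact runs of Lemma 4.3 spend all their time after cycle $T$ in one such interval. A noisy run cannot stay in one for long.

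**Lemma 5.1.** *Fix $C>0$. With probability tending to one as $\epsilon\to0$, no unstable interval in $[0,CL]$ is longer than $7L$.*

*Proof.* Fix $\xi\in Z$, let $z$ be its coordinate vector, and put $\alpha_t=z^{\mathrm T}u_t$. Apply Lemma 4.2 to $A+E_t$, with $e=E_tz$. Since $E_tW=UU^{\mathrm T}E_tW$ and $z^{\mathrm T}U=O(h)$, the error term is $O(hL\epsilon)=o(\epsilon)$. Adding the noise, we get
$$\alpha_{t+1}=\theta_t\alpha_t+z^{\mathrm T}f/\|r\|+O(\epsilon|\alpha_t|)+o(\epsilon),\tag{5.2}$$
where $\theta_t=p_t(\xi)/\rho_t+O(h)$ is determined before $g$ is drawn.

In an interval that is unstable at $\xi$ we have $|\theta_t\theta_{t+1}|\ge2$. Hence $|\alpha_{t+2}|\ge2|\alpha_t|-R\epsilon$ for a constant $R\ge1$. Once $|\alpha_t|\ge2R\epsilon$, this component grows by a factor $3/2$ every two cycles. Since it cannot exceed one, the interval ends within $5L$ more cycles.

Call cycle $t$ *favorable* if
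$$|\alpha_t|\ge\sqrt\epsilon\qquad\text{or}\qquad|\alpha_{t+1}|\ge|\theta_t\alpha_t|+\epsilon/(10\ell).$$
If $|\alpha_t|<\sqrt\epsilon$, then $z^{\mathrm T}V=O(|\alpha_t|+h)$, so $\|(I-VV^{\mathrm T})z\|\ge1/2$. With probability bounded away from zero, $z^{\mathrm T}f$ then has the sign of $\theta_t\alpha_t$ and modulus at least $\epsilon/4$. Since $\|r\|\le2\ell$, (5.2) shows that each cycle is favorable with conditional probability at least some $\pi_0>0$.

Let $j=2\lceil20\ell R\rceil$. Within an interval unstable at $\xi$, any $j$ consecutive favorable cycles bring $|\alpha_t|$ up to $2R\epsilon$. The probability that some window of $\lceil L\rceil$ cycles in $[0,CL]$ contains no such string is $O\bigl(L(1-\pi_0^j)^{\lfloor L/j\rfloor}\bigr)$. This tends to zero, and there are only $2\ell+1$ choices of $\xi$. □

We can now compare the two kinds of run.

**Theorem 5.2.** *Let $k\ge1$, $m\ge k+2$, and $K\ge1$. There are a real symmetric matrix $A$ of order $2m-k+1$ and a constant $C$ with the following property. For every sufficiently small $\epsilon$ there are a unit vector $v$ and an integer $N_0\asymp\log(1/\epsilon)$ such that*

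1. *the exact run converges within $N_0$ cycles for all complex $\tilde A$ and $\tilde v$ satisfying*
$$\|\tilde A-A\|,\ \|\tilde v-v\|\le\exp\bigl(-C\sqrt{\log(1/\epsilon)}\,\bigr);$$
2. *with probability tending to one as $\epsilon\to0$, the noisy run for $A$ from $v$ does not converge within $KN_0$ cycles.*

*Proof.* Let $a=\tau/(24k\ell^{2\ell})$, which does not depend on $\beta$. Choose $\beta$ with $12K\beta<a$. This fixes $Z$ and $\rho_*$, while $\gamma$ will be chosen below. Put
$$N_0=\lfloor12\beta L/\gamma\rfloor,\qquad N=\lfloor aL/\gamma\rfloor,$$
so that $N\ge KN_0$ for small $\epsilon$. With the smallest $T$ allowed by (4.3), Lemma 4.3 gives part 1. For part 2 we assume the event of Lemma 5.1 and proceed in three stages.

*The noise raises $\rho_t$.* Let $Q_t=p_tp_{t+1}$. By (5.1) and parts 1 and 2 of Lemma 2.1,
$$\max_Z|Q_{t+1}-Q_t|\le C'\log(\rho_{t+1}/\rho_t)+O(h),$$
where $C'$ depends only on $Z$ and $\rho_*$. The logarithms telescope. Hence, for small $\epsilon$, the total variation of $Q_t$ on $[0,N]$ is at most a constant $\Omega$ that is independent of $\gamma$.

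We can therefore divide $[0,N]$ into at most $1+2\Omega/\tau$ intervals, in each of which $Q_t$ stays within $\tau/2$ of its first value. By part 1 of Lemma 3.1, each interval has a $\xi\in Z$ with $|Q_t(\xi)|\ge\tau/2$ throughout. These intervals are unstable as long as $\rho_t^2\le\tau/5$.

Put $C_1=8(1+2\Omega/\tau)$, and take $\gamma$ so small that $a/\gamma>C_1$. By Lemma 5.1, $\rho_t^2>\tau/5$ for some $t\le C_1L$. Then (5.1) gives
$$\rho_t^2\ge\tau/6,\qquad C_1L\le t\le N.\tag{5.3}$$

*The growth at zero is bounded.* Let $\Theta_t=\prod_{i<t}|p_i(0)|/\rho_i$. Take $s=1/N$ in part 5 of Lemma 2.1. We have $(\ell+1)^{-1}\le I_s\le N$, and the errors in (5.1) change $I_s$ by relative amounts $O(hN)$. It follows that $\prod_{i<t}|p_i(-s)|/\rho_i$ is at least a constant times $N^{-1/2}$ for $t\le N$. By part 4 the same is true of $\Theta_t$.

Now $w_{t+1}(0)=p_t(0)w_t(0)/\rho_t+O(h)$, and hence
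$$1\ge|w_t(0)|\ge\Theta_t\bigl(|w_0(0)|-O(hN^{3/2})\bigr).$$
Since $|w_0(0)|\ge\rho_*-O(h)$, we conclude that $\Theta_t=O(1)$.

*The residual decreases slowly.* By (4.2) and part 4 of Lemma 2.1,
$$\|b_{t+1}\|\ge(1-O(h))\frac{\rho_t}{|p_t(0)|}\exp\bigl(-k\gamma\ell^{2\ell}/\rho_t^2\bigr)\|b_t\|.$$
Multiply these inequalities, and use $\Theta_t=O(1)$, (5.3), and $\|b_0\|\asymp h\ge\epsilon^{1/3}$. For $t\le N$ we get
$$\log\frac1{\|b_t\|}\le\frac L3+O(1)+k\gamma\ell^{2\ell}\,\frac{4C_1L}{\rho_*^2}+k\gamma\ell^{2\ell}\,\frac{6N}{\tau}.$$
The last term is at most $L/4$ by the definition of $a$. Since $C_1$ and $\rho_*$ do not depend on $\gamma$, we may fix $\gamma$ so that the preceding term is also at most $L/4$. For small $\epsilon$ the right side is then less than $L$, and $\|b_t\|>\epsilon$. □

Each cycle of this noisy run has backward error $O(\epsilon\log(1/\epsilon))$. Yet for no $\alpha>0$ does a perturbation of size $\epsilon^\alpha$ in the matrix and starting vector reproduce its running time, even to within the factor $K$.

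## 6. The record

Theorem 5.2 concerns matrices of the same order as $A$, whereas Greenbaum's model enlarges the matrix. We now show that enlargement does not help. We may even drop all requirements that the new matrix resemble $A$.

**Theorem 6.1.** *Let $k\ge1$ and $m\ge k+2$, and let $A$ be the matrix of Theorem 5.2. There is a $\Delta>0$, and for each small $\epsilon$ a starting vector, such that with probability tending to one the record $\hat H_t$ of the noisy run has the following property. No exact run, on any Hermitian matrix of any order and from any starting vector, has a record $\tilde H_t$ satisfying*
$$\|\tilde H_t-\hat H_t\|\le\Delta,\qquad0\le t\le10\log(1/\epsilon).\tag{6.1}$$

*Proof.* Take the largest $T$ allowed by (4.3), so that $T\asymp L$ and $T\le L$. Assume the event of Lemma 5.1.

*A damped component returns.* We claim that for some constant $\sigma>0$ there are a cycle $s\in(T,9L]$ and a point $y=y_j$ with
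$$|w_s(y)|>\sigma.\tag{6.2}$$
Suppose not. By part 4 of Lemma 3.1 there is a small $d_0>0$ with the following property. While $w_t$ stays within $d_0$ of $\omega_{t-T}$ for $t>T$, the factor $|p_tp_{t+1}|/(\rho_t\rho_{t+1})$ is at least $5/2$ at every $y_j$ and at most $1/2$ at $c$.

During that time, (4.6) and (5.1) give $w_t(c)=O(\sqrt h)$ and
$$|w_t(y_j)|\le\tfrac12|w_{t+2}(y_j)|+O(h).$$
Hence $\sum_t|w_t(y_j)|\le4\sigma+o(1)$. By part 3 of Lemma 2.1,
$$\|w_{t+2}-w_t\|=O\Bigl(\sum_j|w_t(y_j)|+\sqrt h\Bigr),$$
so the total drift is $O(\sigma)+o(1)$. If $\sigma$ is small, $w_t$ remains within $d_0$ of $\omega_{t-T}$ up to cycle $9L$. This is an unstable interval longer than $7L$, a contradiction.

*In an exact run it cannot return.* Suppose that an exact run for a Hermitian $\tilde A$ satisfies (6.1). For small $\epsilon$, (5.1) gives $\|\tilde H_t-\hat H(w_t)\|\le2\Delta$. Let $\tilde\nu_t$ be the spectral measure of $\tilde u_t$ with respect to $\tilde A$. Let $\mathcal I=[y-d,y+d]$, where $d$ is small and $\Delta\le d$.

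Apply Lemma 4.2 to each eigenvector of $\tilde A$ with eigenvalue in $\mathcal I$. All the multipliers are bounded by a constant $C\ge1$ that does not depend on $\tilde A$ or $d$. By (4.6) and part 3 of Lemma 3.1, those of the even cycles $t\le T/2$ are at most $Cd$ once $\epsilon$ is small. Hence
$$\tilde\nu_s(\mathcal I)^{1/2}\le(Cd)^{T/4}C^{9L}.$$
Since $T\asymp L$, we can fix $d$ so that
$$\tilde\nu_s(\mathcal I)\le\epsilon.\tag{6.3}$$

*The record shows that it has returned.* It remains to compare the moments of $\tilde\nu_s$ and $\nu_{w_s}$. We have no bound on $\|\tilde A\|$, but the record supplies a substitute. By (1.2), $\tilde A$ maps each column of $(\tilde U_t\ \tilde W_t)$ to a bounded combination of those columns and $\tilde u_{t+1}$, which is itself a column of $\tilde W_{t+1}$. By induction, $\|\tilde A^jx\|=O(1)$ for every fixed $j$ and every basis vector $x$ of the cycles $s,s+1,s+2$.

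Call a vector $e$ *negligible* if $\|\tilde A^je\|=O(\Delta)$ for every fixed $j$. In these three cycles,
$$\tilde A\tilde W_t=(\tilde W_t\ \tilde u_{t+1})\hat J(w_t)$$
up to negligible columns. Let $\pi_{t,0},\dots,\pi_{t,\ell}$ be the orthonormal polynomials of $\nu_{w_t}$. Solving the recurrence shows that the vectors $\pi_{t,i}(\tilde A)\tilde u_t$ differ negligibly from the orthonormal columns of $(\tilde W_t\ \tilde u_{t+1})$. This has two consequences. The moments of $\tilde\nu_t$ and $\nu_{w_t}$ through degree $2\ell$ agree to $O(\Delta)$. Also, with $\pi_t=\pi_{t,\ell}$, the vector $\pi_t(\tilde A)\tilde u_t-\tilde u_{t+1}$ is negligible.

Let $\psi$ be the polynomial of degree $2\ell$ that is one at $y$ and zero on the rest of $Z$, and put
$$\varphi(x)=\psi(x)^2\bigl(1-(x-y)^2/d^2\bigr).$$
Since $\deg\varphi=4\ell+2<6\ell$, division gives
$$\varphi=q_0+\pi_s^2q_1+\pi_s^2\pi_{s+1}^2q_2,$$
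where the $q_i$ have degree less than $2\ell$ and bounded coefficients. The two consequences above, together with (5.1), now yield
$$\int\varphi\,d\tilde\nu_s=\sum_{i=0}^2\int q_i\,d\tilde\nu_{s+i}+O(\Delta)
=\sum_{i=0}^2\int q_i\,d\nu_{w_{s+i}}+O(\Delta)=\int\varphi\,d\nu_{w_s}+O(\Delta).$$
The constants here depend on $d$ but not on $\tilde A$. By (6.2) the last integral is $|w_s(y)|^2>\sigma^2$. On the other hand, $\varphi\le0$ outside $\mathcal I$, so by (6.3) the left side is at most $O(\epsilon)$. For a sufficiently small fixed $\Delta$, this is a contradiction. □

Without restarting no such theorem is possible, because every unreduced Jacobi matrix is produced by the exact Lanczos process applied to itself. With restarting, the early shifts limit what can appear later. The noisy record violates these limits by an amount that does not go to zero with $\epsilon$.

## 7. Concluding remarks

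Nothing here casts doubt on the eigenpairs that the Krylov–Schur algorithm returns, for which Stewart's theorem supplies a small backward error. What the example shows is that the dependence of that error on the cycle cannot be removed. Any argument that relies only on the backward stability of the individual cycles applies to our noisy runs, and so it cannot produce one nearby matrix for the whole run.

The results have limits. They concern the errors of Definition 1.1 and not a particular floating-point arithmetic. They are asymptotic in $\epsilon$, with constants we have not estimated. The starting vectors depend on $\epsilon$, differ between the two theorems, and lie near the wanted invariant subspace.

We do not know whether the radius in Theorem 5.2 can be made independent of $\epsilon$. Nor do we know whether that theorem holds when $m=k+1$, where our construction has no shift to spare.
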